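# Mixed Level Orthogonal Arrays with Mostly Two Level Factors and the Order of the Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Rao bound, an orthogonal array of fixed strength $t$ with $n$ two level factors has at least of the order of $n^{\lfloor t/2\rfloor}$ rows. For mixed level arrays the Gilbert–Varshamov bound guarantees only about the square of this number. We construct two families of mixed level arrays near the Rao bound. In the first, the additional factors have bounded numbers of levels that are powers of two. There can be $n^{1/2}$ of them for even $t$ and $n^{1/3}$ for odd $t$, and the array has $O(n^{\lfloor t/2\rfloor})$ rows, which is optimal up to a constant. The classical juxtaposition method allows no exponent above $1/\lfloor t/2\rfloor$ at this size. In the second family the numbers of levels are bounded but otherwise arbitrary. For $\beta\le 1/56$ and large $n$, it has $n^\beta$ additional factors and at most $n^{\lfloor t/2\rfloor+\varepsilon t}$ rows, where $\varepsilon=2^{7-1/(8\beta)}$. Both constructions represent factors by sets of places of a function field. A two level factor is one place of large degree, and every other factor is a sparse combination of rational places.

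## 1 Introduction

An orthogonal array (OA) is a plan for an experiment. Its columns are the factors under study and its $N$ rows are the runs. It has strength $t$ if any $t$ factors take all their combinations of levels equally often, and it is called mixed level if the factors have different numbers of levels. The basic problem is to find the least $N$ for given factors and strength.

Two general bounds are available. The Rao bound [15] is necessary. A Gilbert–Varshamov (GV) bound, which comes from error-block codes [6, 13], is sufficient when the numbers of levels are powers of one prime. Özbudak and Sezer [14] give algorithms that evaluate both, and find their growth rates when $t$ is proportional to the number of factors. Their comparison shows a wide gap: the first bound counts interactions of up to $t/2$ factors, and the second those of up to $t-1$. Our object is to decide which of the two gives the true size, for fixed $t$ and many factors. For arrays with a single alphabet, the distance between the Rao bound and the truth is the subject of Research Problem 2.33 of [10].

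If all $n$ factors have two levels, the duals of BCH codes have $O(n^{\lfloor t/2\rfloor})$ rows and the Rao bound has the right order [1]. For large $t$ we know of no other fixed alphabet for which this has been proved. The arrays of Kuperberg, Lovett and Peled [11] and of Harvey and Sahami [9] exist over every alphabet, but have the size of a power of the Rao bound. For large alphabets, even the best known codes have redundancy exponent $t-O(1)$ rather than $t/2$ [18, 19].

It is therefore natural to ask how many factors with more levels can be added to $n$ two level factors without raising the order of $N$. The standard way to combine two arrays is to split them into parts of lower strength and juxtapose the parts. In Section 2.2 we show that this method cannot add $n^\beta$ factors at the order of the Rao bound if $\beta>1/\lfloor t/2\rfloor$.

Our first result, Theorem 4.2, gives an exponent that does not tend to zero with $t$. Suppose that the $m$ additional factors have bounded numbers of levels that are powers of two. Then $O(n^{\lfloor t/2\rfloor})$ rows suffice whenever
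$$m\le n^{t/(2t-2)}\quad (t\text{ even}),\qquad m\le n^{t/(3t-3)}\quad (t\text{ odd}).$$
This determines the least number of runs up to a constant factor in this range. For even $t$ it says that
$$N=O\big(n^{t/2}+m^{t-1}\big)$$
rows suffice for all $n$ and $m$. Thus the Rao bound of the two level part and the GV bound of the other part add rather than multiply. To our knowledge, no earlier arrays of every strength reach the order of the Rao bound with more than $n^{O(1/t)}$ such factors. For the dual problem of error correction the restriction to powers of two can be dropped (Corollary 4.4).

Our second result, Theorem 5.4, allows arbitrary bounded numbers of levels, for example two and three. For $0<\beta\le 1/56$ and large $n$, it adds $n^\beta$ factors with $N\le n^{\lfloor t/2\rfloor+\varepsilon t}$, where $\varepsilon$ is exponentially small in $1/\beta$. For juxtaposition and large $t$, the corresponding $\varepsilon$ is at least of order $\beta^2$.

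One observation underlies both results. The BCH bound controls the *degree* of a set of places of a function field, and not only its cardinality. We give each two level factor a place of degree $d$. Another factor can then use about $d$ rational places at the same cost, and the rational places can be shared among many factors.

The ingredients have known sources. The degree bound is Goppa's logarithmic derivative argument [8]. It was used with places of higher degree by Bezzateev and Shekhunova [3], and on curves by Couvreur [5]. The random choice of sparse vectors follows Lefmann, Pudlák and Savický [12]. The change of alphabet in Section 5 is adapted from [9].

Throughout, $t$ and the numbers of levels are fixed. We do not settle the regime of [14], in which $t$ grows linearly and each alphabet has a positive share of the factors.

Section 2 gives the definitions and computes the cost of juxtaposition. Section 3 represents factors by places. Section 4 treats powers of two and Section 5 treats arbitrary numbers of levels. Section 6 compares the bounds.

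## 2 Definitions and Bounds

**Definition 2.1.** Consider a matrix with $N$ rows, not necessarily distinct, in which $l_i$ columns have entries from an alphabet of size $s_i$, for $1\le i\le\sigma$. A set of columns is *uniform* if all tuples of symbols occur equally often in those columns. The matrix is an $OA(N,s_1^{l_1}\cdots s_\sigma^{l_\sigma},t)$ if every set of at most $t$ columns is uniform.

Deleting columns preserves the strength. So does merging the symbols of a column into classes of equal size. It is therefore enough to construct arrays $OA(N,2^ns^m,t)$, where $s$ is a common multiple of the numbers of levels of the additional factors. A set of $a$ of the first $n$ columns and $b$ of the last $m$ will be said to have *type* $(a,b)$. We always assume $t\ge2$ and write
$$h=\lfloor t/2\rfloor .$$

The Rao bound [10, Chapter 9] states that an array of strength $t$ whose $i$th column has $q_i$ levels satisfies
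$$N\ge\sum_{|I|\le h}\ \prod_{i\in I}(q_i-1), \tag{1}$$
where $I$ runs over sets of columns. In particular $N\ge\binom nh$ if there are at least $n$ columns.

### 2.1 Sufficient bounds

Let $\Gamma$ be a finite vector space over $\mathbb F_2$, and let $v_i:\mathbb F_2^{k_i}\to\Gamma$ be linear maps. The *linear array* of these maps has one row for each linear form $\theta$ on $\Gamma$. Its entry in column $i$ is the form $\theta\circ v_i$, so this column has $2^{k_i}$ levels. A linear map is injective exactly when its transpose is surjective. Hence a set $I$ of columns is uniform if and only if
$$\sum_{i\in I}v_i(c_i)\ne0\quad\text{whenever the } c_i \text{ are not all zero}. \tag{2}$$
This is the duality between arrays and error-block codes [6]. Choosing the $v_i$ greedily gives the GV bound, which has order $(n+m)^{t-1}$ for our parameters.

### 2.2 The cost of juxtaposition

Take a two level array and an $s$ level array, both of strength $t$. Split each into $J$ parts of equal size. Suppose that the parts have strengths $t_1\le t$ and $t_2\le t$ respectively, with $t_1+t_2+1\ge t$. The union of the Cartesian products of corresponding parts has strength $t$; see [4, Section 3] for an instance. We call this construction *juxtaposition*.

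The case $J=1$ is the direct product. When $s$ is odd, it includes every array that is a subgroup of $\mathbb Z_2^n\times\mathbb Z_s^m$. The case in which the $s$ level parts are single rows is the replacement of one column by an array.

**Proposition 1.** *Fix $t$ and $0<\beta\le1$, and let $m=\lfloor n^\beta\rfloor$. As $n\to\infty$, every $OA(N,2^ns^m,t)$ obtained by juxtaposition has*
$$N=\Omega\big(n^{\,h+\beta(\beta h-1)/(1+\beta)}\big).$$

*Proof.* Let the parts have $N_1$ and $N_2$ rows, so that $N=JN_1N_2$. Put $u=\lfloor t_2/2\rfloor$. Then $\lfloor t_1/2\rfloor\ge h-1-u$. By (1),
$$JN_1=\Omega(n^h),\quad N_2=\Omega(m^u),\quad JN_2=\Omega(m^h),\quad N_1=\Omega(n^{h-1-u}).$$
The exponent of $N$ thus exceeds $h$ by at least $\max(\beta u,\ \beta h-1-u)$. The average of these two numbers with weights $1$ and $\beta$ is $\beta(\beta h-1)/(1+\beta)$. ∎

## 3 Representation by Places

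Let $K$ be a finite field of characteristic two. Let $F$ be a function field of genus $g$ with full constant field $K$ and a rational place $P_\infty$. We use [17] as our reference for function fields. Section 4 needs only $F=K(x)$, where the places other than $P_\infty$ are the monic irreducible polynomials.

The number of places of degree $d$ differs from $|K|^d/d$ by less than $(2+7g)|K|^{d/2}/d$ [17, Corollary 5.2.10]. Therefore
$$F\text{ has at least }\frac{|K|^d}{2d}\text{ places of degree }d\quad\text{if } |K|^{d/2}\ge4+14g. \tag{3}$$

The finite sets of places other than $P_\infty$ form an $\mathbb F_2$ vector space $\mathcal D$ under symmetric difference. The degree of a set is the sum of the degrees of its places. The next lemma is the form of the Goppa bound that we need; compare [3, 5].

**Lemma 3.1.** *For every integer $u\ge1$ there is a linear map $\varphi:\mathcal D\to\Gamma$, with $|\Gamma|\le2^{g+1}|K|^{u+g}$, such that $\varphi(D)\neq0$ for every nonempty $D$ of degree at most $2u$.*

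*Proof.* Put $M=2u+2g$. Let $H$ be the group of divisors prime to $P_\infty$, modulo the divisors of functions $f\equiv1 \pmod{P_\infty^M}$. Set $\Gamma=H/2H$, and let $\varphi(D)$ be the class of the sum of the places in $D$.

Let $\pi$ be a uniformizer at $P_\infty$, and let $\mathrm{Cl}$ be the divisor class group. There is an exact sequence
$$(K[\pi]/\pi^M)^*\longrightarrow H\longrightarrow \mathrm{Cl}\longrightarrow0,$$
in which the first map sends the residue of a function to the class of its divisor. The squares in the first group are the units that involve only even powers of $\pi$, so they have index $|K|^{M/2}$. Further, $\mathrm{Cl}\cong\mathbb Z\times \mathrm{Cl}^0$ with $\mathrm{Cl}^0$ finite. In characteristic two the 2-torsion subgroup of $\mathrm{Cl}^0$ has order at most $2^g$ [16, Chapter 11]. Hence $|\mathrm{Cl}/2\mathrm{Cl}|\le 2^{g+1}$, and the bound on $|\Gamma|$ follows.

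Suppose that $D$ is nonempty and $\varphi(D)=0$. Then some $f\equiv1\pmod{P_\infty^M}$ has odd valuation exactly at the places of $D$. This $f$ is not a square, so the differential $\omega=df/f$ is nonzero.

At a place with uniformizer $\tau$, write $f=\tau^jy$ with $y$ a unit. Then $\omega=j\,d\tau/\tau+dy/y$. So the poles of $\omega$ are simple and lie in $D$. At $P_\infty$ we have $f=1+\pi^My$ with $y$ regular. Since $M$ is even, $df=\pi^Mdy$, and $\omega$ vanishes there to order at least $M$. The divisor of $\omega$ has degree $2g-2$. Therefore $2g-2\ge M-\deg D$, that is, $\deg D\ge2u+2$. ∎

The additional factors will be described by the following objects.

**Definition 3.1.** Let $\mathcal U$ be a finite set. Linear maps $w_1,\dots,w_m:\mathbb F_2^k\to\mathbb F_2^{\mathcal U}$ form a *$t$-independent family of weight $e$* if

1. every vector $w_j(c)$ has at most $e$ nonzero coordinates;
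2. $\sum_{j\in B}w_j(c_j)\ne0$ whenever $1\le|B|\le t$ and all $c_j$ are nonzero.

When $\mathcal U$ consists of rational places other than $P_\infty$, we regard $\mathbb F_2^{\mathcal U}$ as a subspace of $\mathcal D$.

**Proposition 2.** *Suppose that $F$ has $n$ places of degree $d\ge2$. Suppose also that there is a $t$-independent family of $m$ maps $\mathbb F_2^k\to\mathbb F_2^{\mathcal U}$ of weight $e$, where $\mathcal U$ is a set of rational places other than $P_\infty$. Assume $e\le d$ if $t$ is even, and $e\le2d/3$ if $t$ is odd.*

*Then there is a linear array with $n$ two level columns, $m$ columns with $2^k$ levels, and at most*
$$2^{g+2}|K|^{hd+g}$$
*rows, in which every set of at most $t$ columns is uniform, except possibly the sets of type $(t-1,1)$ when $t$ is odd.*

*Proof.* Let $P_1,\dots,P_n$ be the places of degree $d$, and take $\varphi$ from Lemma 3.1 with $u=hd$. Define maps into $\Gamma\times\mathbb F_2$ by
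$$v_i(1)=(\varphi(\{P_i\}),1)\quad(1\le i\le n),\qquad v_{n+j}(c)=(\varphi(w_j(c)),0)\quad(1\le j\le m).$$

We check (2) for a set of columns that is not among the exceptions. Consider a sum with nonzero coefficients in $a$ of the two level columns and $b$ of the others, where $1\le a+b\le t$. It equals $(\varphi(D),\,a \bmod 2)$, where $D$ is the sum of $a$ places $P_i$ and $b$ vectors $w_j(c_j)$.

The set $D$ is nonempty. If $a\ge1$, this holds because the $P_i$ are distinct and not rational. If $a=0$, it holds by $t$-independence. Also $\deg D\le ad+be$.

If $a+b\le2h$, then $\deg D\le2hd$ and $\varphi(D)\ne0$. Otherwise $t$ is odd and $a+b=t$, so $(a,b)$ is the type of the whole set and $b\neq1$. If $a$ is odd, the last coordinate of the sum is nonzero. If $a$ is even, then $b$ is odd, so $b\ge3$ and
$$\deg D\le(2h+1-b)d+\tfrac23bd=\big(2h+1-\tfrac b3\big)d\le2hd .$$
Again $\varphi(D)\ne0$. ∎

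The exceptional sets are repaired at a constant cost.

**Lemma 3.2.** *Suppose that an array with $N$ rows has $n$ two level columns and $m$ columns with $s$ levels. If every set of at most $t$ columns not of type $(t-1,1)$ is uniform, then an $OA(sN,2^ns^m,t)$ exists.*

*Proof.* Identify the $s$ symbols with an abelian group $G$. Replace each row $(x,y)$ by the rows $(x,\,y+(z,\dots,z))$, for $z\in G$. Uniform sets remain uniform. In a set of type $(t-1,1)$ the two level columns are uniform, and the remaining entry runs through $G$ with $z$. ∎

If the given array is linear and $G=\mathbb F_2^k$, the new array is linear as well.

## 4 Numbers of Levels That Are Powers of Two

In this section $F=K(x)$, the degree $d$ is a constant, and $K$ grows with $n$.

### 4.1 A sparse family

We use the simplex code, because all its nonzero words have the same weight.

**Lemma 4.1.** *Let $k\ge2$, $e=2^{k-1}$, $m\ge1$ and $U=|\mathcal U|$. If*
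$$\Big(\frac U{te}\Big)^{e/2}\ge2^{k+2}m^{1-1/t}, \tag{4}$$
*then there is a $t$-independent family of $m$ maps $\mathbb F_2^k\to\mathbb F_2^{\mathcal U}$ of weight $e$.*

*Proof.* For $1\le j\le2m$ and each nonzero linear form $\lambda$ on $\mathbb F_2^k$, choose $p_{j,\lambda}\in\mathcal U$ independently and uniformly. Put
$$w_j(c)=\sum_{\lambda}\lambda(c)\,\{p_{j,\lambda}\}.$$
For $c\ne0$ exactly $e$ forms have $\lambda(c)=1$. So the weight is at most $e$.

Fix a set $B$ of size $b$, with $1\le b\le t$, and nonzero vectors $c_j$ for $j\in B$. The sum $\sum_{j\in B}w_j(c_j)$ is a sum of $be$ independent random points. It vanishes only if these points can be matched in equal pairs. There are at most $(be)^{be/2}$ matchings, so this has probability at most $(te/U)^{be/2}$.

There are at most $(2m\cdot2^k)^b$ choices of $B$ and the $c_j$. By (4), the expected number of vanishing sums is at most
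$$\sum_{b=1}^t\Big(\frac{m^{1/t}}2\Big)^b<m .$$
Take an outcome with fewer than $m$ vanishing sums, and delete one index from each of them. At least $m$ maps remain. ∎

### 4.2 The least number of runs

**Theorem 4.2.** *Let $t\ge2$ and let $s$ be a power of two. There is a constant $C=C(s,t)$ with the following property. If $n\ge1$ and*
$$m\le\begin{cases}n^{t/(2t-2)},& t\text{ even},\\ n^{t/(3t-3)},& t\text{ odd},\end{cases}$$
*then there is a linear $OA(N,2^ns^m,t)$ with $N\le Cn^{\lfloor t/2\rfloor}$. Hence in this range the least number of rows is within a constant factor of the Rao bound.*

*Proof.* We may assume that $m\ge1$ and that $s=2^k$ with $k\ge2$. Let $e=2^{k-1}$. Put $d=e$ if $t$ is even and $d=3e/2$ if $t$ is odd. Then $d\ge2$ is an integer, and in both cases the hypothesis says
$$m^{1-1/t}\le n^{e/(2d)} .$$

Choose a power of two $U$ with
$$16te\,n^{1/d}\le U<32te\,n^{1/d}.$$
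Let $K$ be the field with $U$ elements and $F=K(x)$. Let $\mathcal U$ be the set of the $U$ finite rational places. By (3), $F$ has at least $U^d/(2d)\ge n$ places of degree $d$. Since $2e=2^k\ge k+2$,
$$\Big(\frac U{te}\Big)^{e/2}\ge2^{2e}n^{e/(2d)}\ge2^{k+2}m^{1-1/t}.$$
So Lemma 4.1 applies. Proposition 2 with $g=0$, followed by Lemma 3.2, gives a linear array of strength $t$ with
$$N\le4s\,U^{hd}\le4s(32te)^{hd}\,n^h .$$
The last assertion follows from (1). ∎

**Corollary 4.3.** *Let $t$ be even and let $s$ be a power of two. For all $n,m\ge1$ there is an $OA(N,2^ns^m,t)$ with $N\le C'(s,t)\,(n^{t/2}+m^{t-1})$.*

*Proof.* Apply the theorem with $\max(n,\lceil m^{(2t-2)/t}\rceil)$ two level columns, and delete the surplus columns. ∎

**Remark 1.** For large even $t$, the exponent of $n$ in the hypothesis of Theorem 4.2 tends to $1/2$. Suppose that it could be replaced by a constant $\gamma>1/2$ for all $s$ and $t$. Deleting the two level columns would then give $s$ level arrays with $O(m^{t/(2\gamma)})$ rows. For large $s$ and $t$ this would improve the best known exponent, $t-O(1)$, by a constant factor.

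### 4.3 The sphere packing bound

A code in $\mathbb Z_2^n\times\mathbb Z_s^m$ that corrects $h$ errors has at most $2^ns^m/\binom nh$ words. The dual of our array shows that this is the right order, for every $s$.

**Corollary 4.4.** *Let $s\ge2$ and $h\ge1$ be fixed integers, and let $m\le n^{h/(2h-1)}$. There is a code in $\mathbb Z_2^n\times\mathbb Z_s^m$ with minimum Hamming distance at least $2h+1$ and $\Omega(2^ns^m/n^h)$ words.*

*Proof.* Embed the $s$ symbols in some $\mathbb F_2^k$ with $k\ge2$. Take the maps $v_i$ that Proposition 2 supplies in the proof of Theorem 4.2, with $t=2h$. The map $c\mapsto\sum_iv_i(c_i)$ takes $O(n^h)$ values. By (2), two distinct words with the same value differ in more than $2h$ positions. Take the value that is most frequent on the embedded copy of $\mathbb Z_2^n\times\mathbb Z_s^m$. ∎

## 5 Arbitrary Numbers of Levels

A column with $Q=2^k$ levels cannot be divided into three equal classes. It can be so divided once one or two symbols are set aside. If $Q$ is much larger than $m$, these symbols are rare in every row and can be repaired cheaply.

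This requires $k$ of order $\log n$, so each additional factor must use of the order of $\log n$ rational places. The degree $d$ then has the same order, and $K$ must be bounded. For this reason we pass to function fields with many rational places.

### 5.1 Change of alphabet

The following lemma is the construction of [9, Lemma 4], with the exceptional symbols chosen at random.

**Lemma 5.1.** *Suppose that an array with $N_0$ rows has $n$ two level columns and $m$ columns with $Q\ge s$ levels. Let $\rho$ be a positive integer with*
$$N_0\,(ms/Q)^\rho<1 .$$
*Then there is an array with $s^\rho N_0$ rows, $n$ two level columns and $m$ columns with $s$ levels, in which every set of columns that was uniform is again uniform.*

*Proof.* For each of the $m$ columns independently, declare a uniformly random set of $(Q \bmod s)$ symbols exceptional. A given row has $\rho$ or more exceptional entries with probability at most $\binom m\rho(s/Q)^\rho$. So there is a choice for which every row has fewer than $\rho$ exceptional entries. Fix this choice.

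In each of these columns, map the other symbols onto $\mathbb Z_s$ with fibres of equal size. Replace every row by $s^\rho$ rows indexed by $z\in\mathbb Z_s^\rho$, writing $z_i$ in the position of its $i$th exceptional entry.

Choose an old row and $z$ uniformly at random. Given the old row, the new entries are independent, and the law of each depends only on the old entry in the same column. A uniform old entry gives a uniform new entry. Hence independent uniform old entries give independent uniform new entries. ∎

### 5.2 A sparse family with a large alphabet

**Lemma 5.2.** *Let $r\ge4$ and $|\mathcal U|=128tr$. There is a $t$-independent family of $2^{3r}$ maps $\mathbb F_2^{4r}\to\mathbb F_2^{\mathcal U}$ of weight $8r$.*

*Proof.* Put
$$w_j(c)=\sum_{i=1}^{8r}\lambda_{j,i}(c)\,\{p_{j,i}\},$$
where the linear forms $\lambda_{j,i}$ and the points $p_{j,i}\in\mathcal U$ are independent and uniform.

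Fix $B$ of size $b$, with $1\le b\le t$, and nonzero vectors $c_j$. The $8rb$ coefficients $\lambda_{j,i}(c_j)$ are independent fair bits. Given the points, the sum $\sum_{j\in B}w_j(c_j)$ therefore vanishes with probability $2^{-Z}$, where $Z$ is the number of distinct points.

Reveal the points one at a time. Each repeats an earlier point with conditional probability at most $8rt/|\mathcal U|=1/16$. Hence
$$\mathbb E\,2^{-Z}\le\Big(\frac{15}{16}\cdot\frac12+\frac1{16}\Big)^{8rb}=\Big(\frac{17}{32}\Big)^{8rb}.$$

There are at most $2^{7rb}$ choices of $B$ and the $c_j$, and $2^7(17/32)^8<0.82$. Since $0.82^4<1/2$, the probability that some sum vanishes is less than $\sum_{b\ge1}2^{-b}=1$. ∎

### 5.3 The function field

Let $\ell\ge4$ be a power of two and $K=\mathbb F_{\ell^2}$. Garcia and Stichtenoth [7] construct a tower $K(x)=T_1\subset T_2\subset\cdots$ with full constant field $K$ and the following properties:

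- each $T_{i+1}/T_i$ is Galois of degree $\ell$;
- the genus of $T_i$ is less than $\ell^i$;
- $\ell^2-\ell$ rational places of $T_1$ split completely in every $T_i$.

We refine the steps of the tower, as in [2].

**Lemma 5.3.** *For every $U\ge\ell^2$ there is a function field with full constant field $K$, more than $U$ rational places, and genus $g\le3U/\ell$.*

*Proof.* Let $\Delta$ be the least power of two with $(\ell^2-\ell)\Delta>U$. Then $(\ell^2-\ell)\Delta\le2U$. The Galois group of each step is a 2-group, so some $T_i$ contains a field $F\supset T_1$ with $[F:T_1]=\Delta$. This field has at least $(\ell^2-\ell)\Delta$ rational places. The Hurwitz formula gives
$$g-1\le\frac{g(T_i)-1}{[T_i:F]}<\frac{\ell^i\Delta}{\ell^{i-1}}=\ell\Delta .$$
Thus $g\le\ell\Delta\le2U/(\ell-1)\le3U/\ell$. ∎

### 5.4 The construction

**Theorem 5.4.** *Fix integers $s,t\ge2$ and a number $0<\beta\le1/56$, and put*
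$$\varepsilon=2^{\,7-1/(8\beta)}.$$
*For all sufficiently large $n$ and all $m\le n^\beta$, there is an $OA(N,2^ns^m,t)$ with*
$$N\le n^{\lfloor t/2\rfloor+\varepsilon t}.$$

*Proof.* We have $\varepsilon\le1$. Let $\ell$ be the power of two with $64/\varepsilon\le\ell<128/\varepsilon$. Then $8\log_2\ell<1/\beta$. Let $r$ be the least positive integer with $\ell^{24r}\ge24rn$. As $n\to\infty$,
$$r\to\infty,\qquad \ell^{24r}=n^{1+o(1)},\qquad 2^{3r}=\big(\ell^{24r}\big)^{1/(8\log_2\ell)}\ge n^\beta\ge m .$$

Take $F$ from Lemma 5.3 with $U=128tr$, which is at least $\ell^2$ for large $n$. Choose $P_\infty$ and a set $\mathcal U$ of $U$ other rational places. The genus satisfies
$$g\le\frac{384tr}{\ell}\le6\varepsilon tr .$$

Put $d=12r$. The genus grows at most linearly in $r$, so (3) applies for large $n$. It gives at least $\ell^{24r}/(24r)\ge n$ places of degree $d$. Lemma 5.2 gives a $t$-independent family of $m$ maps with $k=4r$ and weight $8r=2d/3$.

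Proposition 2 now yields an array whose last $m$ columns have $Q=2^{4r}$ levels. Its number of rows is
$$N_0\le2^{g+2}\ell^{2(12rh+g)}\le4\,\ell^{24rh+3g}\le4\big(\ell^{24r}\big)^{h+3\varepsilon t/4}. \tag{5}$$
In particular $N_0\le4\ell^{48rt}$.

For large $n$ we have $Q\ge s$ and $ms/Q\le s2^{-r}\le2^{-r/2}$. Let $\rho=96t\log_2\ell+1$. Then, for large $n$,
$$N_0\,(ms/Q)^\rho\le4\ell^{48rt}\,2^{-r\rho/2}=4\cdot2^{-r/2}<1 .$$

Lemma 5.1, followed by Lemma 3.2, gives an $OA(N,2^ns^m,t)$ with $N=s^{\rho+1}N_0$. The factor $s^{\rho+1}$ does not depend on $n$. By (5), $N\le n^{h+3\varepsilon t/4+o(1)}$, which is at most $n^{h+\varepsilon t}$ for large $n$. ∎

**Remark 2.** The choice $\varepsilon=t^{-2}$ gives, for large $n$, arrays within a factor $O(n^{1/t})$ of the Rao bound that have $n^{1/(56+16\log_2t)}$ factors with arbitrary bounded numbers of levels.

## 6 A Comparison

**Example 1.** For four level factors and even $t$ the construction can be made explicit. Let $q=|K|$, and take the irreducible quadratics as the two level factors. Split the $q$ finite rational places into pairs, and use one pair for each four level factor. Proposition 2 with $d=e=k=2$ gives an
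$$OA\big(N,\ 2^{q(q-1)/2}\,4^{q/2},\ t\big),\qquad N\le4q^t .$$
For $q=64$ and $t=8$ there are 2016 two level factors and 32 four level factors, and $N\le2^{50}\approx1.1\times10^{15}$. The Rao bound is about $8.3\times10^{11}$. The Hamming ball of radius $t-1$, which governs the GV bound, has about $3.7\times10^{19}$ points.

**Example 2.** Take the alphabets $2,4,8,16$ used in the comparison in [14], with $n$ two level factors and $\lfloor\sqrt n\rfloor$ others. The table lists exponents of $n$ in the number of rows.

| | $t=6$ | $t=8$ | $t=16$ | $t=32$ |
|---|---|---|---|---|
| Rao bound | 3 | 4 | 8 | 16 |
| Theorem 4.2 | 3 | 4 | 8 | 16 |
| Lower bound for juxtaposition | 19/6 | 13/3 | 9 | 55/3 |
| GV bound | 5 | 7 | 15 | 31 |

The third row comes from Proposition 1. It would hold even if arrays over every alphabet met the Rao bound.

**Example 3.** Take $n$ two level factors and $\lfloor n^\beta\rfloor$ three level factors. Consider the excess of the exponent of $N$ over $h$, divided by $t$, as $t\to\infty$. It is at least $\beta/2$ for subgroups, by (1) applied to both direct factors. It is at least $\beta^2/(2+2\beta)$ for juxtaposition. Theorem 5.4 makes it at most $2^{7-1/(8\beta)}$. For $\beta=1/320$ these three numbers are about $1.6\times10^{-3}$, $4.9\times10^{-6}$ and $1.2\times10^{-10}$.

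We have not optimized the constants of Theorem 5.4, and it improves on juxtaposition only for small $\beta$ and large $t$. We do not know whether the conclusion of Theorem 4.2, without linearity, holds for three level factors.
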